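\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\oU}{\overline{\mathcal U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf Choosing the Observed Noise in Linear Quadratic Control of Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad In linear quadratic control of a backward stochastic differential equation (BSDE) with partial information, the observed component of the Brownian motion is usually prescribed. We let the controller choose it: at each time an $r$-dimensional subspace of the noise is observed, according to a deterministic schedule. The coefficients are deterministic, and the cost weights all components of the martingale integrand $Z$ equally. A relaxed optimum, which may involve infinitely fast switching, always exists. Our main theorem shows that such switching is unnecessary if the generator does not contain $Z$ and the terminal state either is a square integrable function of finitely many Wiener integrals or has mean-square continuous Malliavin derivatives of all orders. The proof rests on a subharmonicity property of the value of information. For generators containing $Z$, with $r=1$ and a nondegeneracy condition, an optimal schedule exists for a dense $G_\delta$ set of terminal states. Two scalar examples show that neither hypothesis of the main theorem can be dropped. In the first, the terminal state is the L\'evy area.

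\vspace{2mm}
\noindent{\bf Keywords:}\quad Linear quadratic optimal control; backward stochastic differential equation; partial information; sensor scheduling; relaxed control; Wiener chaos.

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49J30, 60H07

\section{Introduction}

Linear BSDEs entered control theory as adjoint equations in the work of Bismut \cite{Bismut}, and the nonlinear theory is due to Pardoux and Peng \cite{PP}. Lim and Zhou \cite{LZ} solved the linear quadratic (LQ) control problem for a BSDE. Their solution has been extended to mean-field equations \cite{LSX}, random coefficients \cite{SW} and indefinite weights \cite{SWX}.

The controller often sees only part of the noise. Huang et al. \cite{HWX} proved a maximum principle for this situation. Wang, Wang and Yan \cite{WWY} considered a BSDE driven by $(W_1,W_2)$ with controls adapted to $W_1$. They found the optimal control and the optimal cost by means of Riccati equations and a BSDE with filtering. Li et al. \cite{LYY} recently allowed indefinite weights and cross terms. In these works the observed noise is part of the data.

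The optimal cost in \cite{WWY} depends on which noise is observed in two ways. The Riccati equations involve the coefficients of the observed noise and not those of the hidden one, and the terminal state is filtered on the observed noise. This suggests a question. \emph{If the controller can watch only one Brownian motion $\int(\cos\theta_t\,dW_{1t}+\sin\theta_t\,dW_{2t})$, but may choose the function $\theta$, is there a best choice?} The set of choices is not convex, and a minimizing sequence may turn faster and faster.

For forward linear Gaussian systems, the choice of measurements reduces to controlling the Kalman covariance \cite{MPD,Athans}, and fast switching is a standard way to approach the optimum \cite{LFD}. In the backward problem the terminal state is an arbitrary random variable, so every Wiener chaos contributes to the cost. Gu and Zhang \cite{GZ} study optimization over filtrations by dynamic programming, and give a verification theorem for smooth value functions. To our knowledge, the choice of the observed noise has not been studied for controlled BSDEs.

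We allow $r$ out of $d$ directions to be observed. Throughout, schedules and coefficients are deterministic, and the components of $Z$ carry a common weight $N$. Our results are as follows.
(i) The optimal cost extends continuously to relaxed schedules, and a relaxed optimum exists for every square integrable terminal state (Theorem \ref{relax}).
(ii) If the generator does not contain $Z$, an ordinary optimal schedule exists for every terminal state that depends on finitely many Wiener integrals, or that has mean-square continuous Malliavin derivatives of all orders (Theorem \ref{main}). The same argument shows that, for predicting a function of $W_T$ at a given time, no schedule beats the best fixed subspace (Corollary \ref{fixed}).
(iii) For general generators, if $r=1$ and $N_tB_t\ne0$ for a.e.\ $t$, where $B$ is the coefficient of the control, an ordinary optimal schedule exists for Baire-generic terminal states (Theorem \ref{generic}).
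(iv) Both hypotheses in (ii) are needed. Existence fails for the L\'evy area, and it fails for the terminal state $W_{2T}$ in a scalar equation whose generator contains $Z_1$ (Theorems \ref{levy} and \ref{ramsey}).

The solution for a fixed schedule is that of \cite{WWY}, and relaxation is classical \cite{Warga}. Generic existence for nonconvex problems is also a known theme \cite{Zas}. The main new step is Lemma \ref{key}, which leads to a maximum principle of the kind satisfied by subharmonic functions. Its second-order case is related to Jacobson's condition for singular controls \cite{Jac}, and it uses Gaussian averaging in the spirit of Gross \cite{Gross}.

Section 2 states the problem and treats a fixed schedule. Section 3 constructs the relaxed problem. Section 4 proves the existence theorems, Section 5 solves two scalar examples, and Section 6 concludes.

\section{Preliminaries}

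Let $W=(W_1,\dots,W_d)^\top$ be a standard Brownian motion on $[0,T]$, with augmented natural filtration $\{\mathcal F_t\}$. Fix $1\le r\le d-1$. Matrices carry the inner product $\tr(M^\top M')$, and $\mathbb S^n_+$ is the cone of positive semidefinite $n\times n$ matrices. Put $\mathcal H=L^2(\Omega,\mathcal F_T;\R^n)$. For $Z=(Z_1,\dots,Z_d)\in\R^{n\times d}$ and $x\in\R^n$, write
\[
\mathcal CZ=\sum_iC_iZ_i,\qquad \mathcal C^*x=(C_1^\top x,\dots,C_d^\top x).
\]
For $\zeta\in\mathcal H$, the state equation and the cost are
\begin{gather}
dY=(AY+Bv+\mathcal CZ)\,dt+Z\,dW,\qquad Y_T=\zeta,\label{state}\\
J(v)=\frac12\E\Big[\ip{GY_0}{Y_0}+\int_0^T\big(\ip{HY}{Y}+\ip{Rv}{v}+\ip{NZ}{Z}\big)dt\Big].\label{cost}
\end{gather}
The following assumptions are in force throughout.

\noindent\textbf{Assumption A1:} $A,C_1,\dots,C_d$ ($n\times n$) and $B$ ($n\times m$) are bounded measurable functions of $t$.

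\noindent\textbf{Assumption A2:} $G\in\mathbb S^n_+$. The weights $H,N,R$ are bounded measurable functions of $t$, with $H,N\in\mathbb S^n_+$ and $R$ uniformly positive definite.

The last term in \eqref{cost} penalizes the quadratic variation of $Y$ and so favors no direction of the noise. In the notation of \cite{WWY} this means $N_1=N_2$.

A \emph{schedule} is a measurable map $\Pi$ from $[0,T]$ to the orthogonal projections of rank $r$ on $\R^d$. Let $\U$ be the set of schedules. Under $\Pi$, the information available at time $t$ is the completion of
\[
\mathcal G^\Pi_t=\sigma\Big\{\int_0^s\Pi_u\,dW_u:\ s\le t\Big\}.
\]
Let $V(\Pi,\zeta)$ be the infimum of $J(v)$ over square integrable $\{\mathcal G^\Pi_t\}$-adapted controls. The setting of \cite{WWY} is $d=2$ and $\Pi\equiv\operatorname{diag}(1,0)$.

\noindent\textbf{Problem OS.} Find $\Pi^*\in\U$ such that $V(\Pi^*,\zeta)=\inf_{\Pi\in\U}V(\Pi,\zeta)$.

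A \emph{relaxed schedule} is a measurable symmetric $\Pi$ with $0\le\Pi_t\le I$ and $\tr\Pi_t=r$. The set $\oU$ of relaxed schedules is convex, and it is compact and metrizable in the weak topology of $L^2$. Each value $\Pi_t$ is a convex combination of projections of rank $r$, so $\U$ is weakly dense in $\oU$ by the chattering lemma \cite{Warga}.

For $\Pi\in\oU$, consider the Riccati equation
\begin{equation}\label{ric}
\dot\Upsilon=A\Upsilon+\Upsilon A^\top+\Upsilon H\Upsilon-BR^{-1}B^\top-\sum_{i,j}\Pi^{ij}C_i\Theta C_j^\top,\qquad\Upsilon_T=0,
\end{equation}
where $\Theta=(I+\Upsilon N)^{-1}\Upsilon$. It has a unique solution in $\mathbb S^n_+$, bounded uniformly in $\Pi$. To see this, replace $\Upsilon$ by its positive part in $\Theta$. The equation becomes $\dot\Upsilon=A'\Upsilon+\Upsilon A'^\top-Q$ with $A'=A+\frac12\Upsilon H$ and $Q\ge0$, so the local solution is nonnegative. Then $0\le\Theta\le\Upsilon$, and Gronwall's inequality bounds $\tr\Upsilon$. We put
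\[
\widetilde N=N-N\Theta N=(I+N\Upsilon)^{-1}N,\qquad\widetilde G=(I+G\Upsilon_0)^{-1}G.
\]

Now let $\Pi\in\U$, and write $\widehat\beta_t=\E[\beta_t|\mathcal G^\Pi_t]$. The processes $\int\Pi\,dW$ and $\int(I-\Pi)\,dW$ are independent and have independent increments. Hence the filter of $\int\alpha\,dt+\int\beta\,dW$ is $\int\widehat\alpha\,dt+\int\widehat\beta\,\Pi\,dW$. The BSDE with filtering
\begin{equation}\label{bsde}
d\varphi=\big[A\varphi+\Upsilon H\widehat\varphi+\mathcal C(\eta-\Theta N\widehat\eta\,\Pi)\big]dt+\eta\,dW,\qquad\varphi_T=\zeta,
\end{equation}
has a unique square integrable solution. This follows from the contraction argument of \cite[Lemma 4.1]{WWY}, which uses only the Lipschitz property of the generator and Jensen's inequality. The next result is the solution of \cite[Section 4]{WWY} written for a schedule. We include its short verification.

\begin{theorem}\label{fixedsched}
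For $\Pi\in\U$,
\begin{equation}\label{value}
2V(\Pi,\zeta)=\ip{\widetilde G\varphi_0}{\varphi_0}+\E\int_0^T\big(\ip{H\varphi}{\varphi}+\ip{N\eta}{\eta}-\ip{N\Theta N\widehat\eta\,\Pi}{\widehat\eta}\big)dt .
\end{equation}
\end{theorem}
\begin{proof}
Let $\bar X$ solve
\[
d\bar X=-\big[A^\top\bar X+H(\Upsilon\bar X+\widehat\varphi)\big]dt-(I-N\Theta)(\mathcal C^*\bar X+N\widehat\eta)\Pi\,dW,\qquad\bar X_0=-\widetilde G\varphi_0,
\]
and set
\[
Y=\Upsilon\bar X+\varphi,\qquad Z=\eta-\Theta(\mathcal C^*\bar X+N\widehat\eta)\Pi,\qquad v=-R^{-1}B^\top\bar X.
\]
Since $\Upsilon(I-N\Theta)=\Theta$, It\^o's formula shows that \eqref{state} holds. Also $\bar X_0=-GY_0$. Let $X$ solve the adjoint equation
\[
dX=-(A^\top X+HY)dt-(\mathcal C^*X+NZ)dW,\qquad X_0=-GY_0.
\]
Then $\widehat X$ and $\bar X$ satisfy the same linear equation, so $Rv+B^\top\widehat X=0$. By duality, the derivative of $J$ at $v$ in an admissible direction $v'$ is $\E\int_0^T\ip{Rv+B^\top X}{v'}dt=0$. As $J$ is convex, $v$ is optimal. It\^o's formula for $\ip XY$ gives $2J(v)=-\E\ip{X_T}{\zeta}$. It\^o's formula for $\ip X\varphi$ shows that this equals the right side of \eqref{value}.
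\end{proof}

\section{Relaxing Problem OS}

The filter in \eqref{bsde} has no direct meaning for a relaxed schedule. We first remove it for a dense class of terminal states. Call $\zeta$ \emph{lognormal} if it is a finite sum
\[
\zeta=\sum_a\xi_a\mathcal E^a_T,\qquad\mathcal E_t^a=\exp\Big(\int_0^th_a^\top dW-\frac12\int_0^t|h_a|^2ds\Big),
\]
with $\xi_a\in\R^n$ and bounded deterministic $\R^d$-valued $h_a$. Such states are dense in $\mathcal H$. For $\Pi\in\oU$, introduce
\begin{equation}\label{ode}
\left\{\begin{aligned}
&\dot y_a=Ay_a+\mathcal C(y_ah_a^\top),\\
&\dot x_a=(A+\Upsilon H)x_a+\mathcal C\big(y_ah_a^\top(I-\Pi)+(I-\Theta N)x_ah_a^\top\Pi\big),\\
&x_a(T)=y_a(T)=\xi_a,
\end{aligned}\right.
\end{equation}
together with $\bar x=\sum_ax_a$ and
\begin{gather*}
\gamma_{ab}(t)=\exp\int_0^th_a^\top h_b\,ds,\qquad\rho_{ab}(t)=\exp\int_0^th_a^\top\Pi h_b\,ds,\\
\lambda_{ab}(t)=\ip{Ny_a}{y_b}(t)-\ip{\widetilde Nx_a}{x_b}(t)+\int_t^T\big(\ip{Hy_a}{y_b}-\ip{Hx_a}{x_b}\big)ds .
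\end{gather*}

\begin{theorem}\label{relax}
The function $V$ has a unique continuous extension to $\oU\times\mathcal H$. For lognormal $\zeta$ it is given by
\begin{equation}\label{finite}
2V(\Pi,\zeta)=c(\zeta)+\ip{\widetilde G\bar x(0)}{\bar x(0)}+\int_0^T\ip{H\bar x}{\bar x}dt-\sum_{a,b}\int_0^T\lambda_{ab}\dot\rho_{ab}\,dt,
\end{equation}
where $c(\zeta)=\sum_{a,b}\int_0^T[\ip{Hy_a}{y_b}(\gamma_{ab}-1)+\ip{Ny_a}{y_b}\dot\gamma_{ab}]dt$ does not depend on $\Pi$. For every $\zeta\in\mathcal H$, the set $\mathcal A(\zeta)$ of minimizers of $V(\cdot,\zeta)$ on $\oU$ is nonempty, and the solutions of Problem OS are the elements of $\mathcal A(\zeta)\cap\U$.
\end{theorem}
\begin{proof}
Let $\Pi\in\U$. Then $d\widehat{\mathcal E}^a=\widehat{\mathcal E}^ah_a^\top\Pi\,dW$, and substitution shows that \eqref{bsde} is solved by
\[
\varphi=\sum_a\big[y_a\mathcal E^a+(x_a-y_a)\widehat{\mathcal E}^a\big],\qquad
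\eta=\sum_a\big[y_ah_a^\top\mathcal E^a+(x_a-y_a)h_a^\top\Pi\,\widehat{\mathcal E}^a\big].
\]
We have $\E[\mathcal E^a\mathcal E^b]=\gamma_{ab}$ and $\E[\mathcal E^a\widehat{\mathcal E}^b]=\E[\widehat{\mathcal E}^a\widehat{\mathcal E}^b]=\rho_{ab}$. So the expected integrand in \eqref{value} is the sum over $a,b$ of
\begin{equation}\label{running}
\ip{Hy_a}{y_b}(\gamma_{ab}-\rho_{ab})+\ip{Ny_a}{y_b}(\dot\gamma_{ab}-\dot\rho_{ab})+\ip{Hx_a}{x_b}\rho_{ab}+\ip{\widetilde Nx_a}{x_b}\dot\rho_{ab}.
\end{equation}
Integration by parts gives \eqref{finite}.

Equations \eqref{ric} and \eqref{ode} are affine in $\Pi$, and their solutions are uniformly bounded and uniformly Lipschitz. If $\Pi^k\to\Pi$ weakly, then the Arzel\`a--Ascoli theorem and uniqueness show that $\Upsilon,x_a,\lambda_{ab},\rho_{ab}$ converge uniformly, while $\dot\rho_{ab}$ converges weakly. Thus \eqref{finite} is continuous on $\oU$.

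For $\Pi\in\U$, the function $V(\Pi,\cdot)^{1/2}$ is a seminorm on $\mathcal H$. Taking $v=0$ bounds it by a multiple of the norm, uniformly in $\Pi$. Approximation by lognormal states therefore gives a jointly continuous extension. The remaining claims follow because $\oU$ is compact and $\U$ is dense in it.
\end{proof}

We next describe the minimizers for lognormal $\zeta$. Put
\[
\mu_{ab}(t)=\lambda_{ab}(t)\rho_{ab}(t)+\int_t^T\lambda_{ab}\dot\rho_{ab}\,ds .
\]
Write \eqref{ric} and the equations for the $x_a$ as $\dot\omega=F(t,\omega,\Pi)$, with $\omega=(\Upsilon,(x_a))$. Let $\ell(t,\omega)$ be the sum of the terms \eqref{running}, with $\rho$ held fixed. Define the adjoint variable $\pi=(P,(p_a))$ by
\[
\dot\pi=-F_\omega^\top\pi+\ell_\omega,\qquad\pi_0=\nabla_{\omega_0}\ip{\widetilde G\bar x(0)}{\bar x(0)}.
\]
Let $\mathcal M_t$ be the symmetric part of
\begin{equation}\label{M}
M+\sum_ag_ah_a^\top+\sum_{a,b}\mu_{ab}h_ah_b^\top,
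\end{equation}
where $M^{ij}=-\tr(PC_i\Theta C_j^\top)$ and $g_a^i=\ip{p_a}{C_i((I-\Theta N)x_a-y_a)}$.

\begin{lemma}\label{pmp}
If $\zeta$ is lognormal and $\Pi\in\mathcal A(\zeta)$, then for a.e.\ $t$ the matrix $\Pi_t$ maximizes $\tr(\mathcal M_tQ)$ over $0\le Q\le I$, $\tr Q=r$.
\end{lemma}
\begin{proof}
Differentiate $2V$ in a feasible direction $\delta\Pi$. The variation of $\omega$ contributes $-\int\ip{\pi}{F_\Pi\delta\Pi}dt$, which gives the first two terms of \eqref{M}. By \eqref{finite}, the variation of $\rho$ contributes $-\sum_{a,b}\int\mu_{ab}h_a^\top\delta\Pi h_b\,dt$. The derivative is therefore $-\int\tr(\mathcal M\,\delta\Pi)dt$. It is nonnegative for every $\delta\Pi\in\oU-\Pi$, and the claim follows.
\end{proof}

Let $\Phi$ solve $\dot\Phi=A\Phi$, $\Phi_T=I$. For continuous $y:[0,T]\to\R^n$, define
\[
\beta_t(y)=-\inf_v\Big\{\ip{N_tw_t}{w_t+2y_t}+\int_t^T\big(\ip{Hw}{w+2y}+\ip{Rv}{v}\big)ds\Big\},
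\]
where $v\in L^2(t,T;\R^m)$ is deterministic and $\dot w=Aw+Bv$, $w_T=0$. The function $\beta_t$ is nonnegative and lower semicontinuous in the uniform norm.

\begin{lemma}\label{positive}
For $\Pi\in\oU$ and $t<T$, we have $\mu_{aa}(t)\ge\beta_t(y_a)$. If $t$ is a Lebesgue point of $B$ and $B_t^\top N_ty_t\ne0$, then $\beta_t(y)>0$.
\end{lemma}
\begin{proof}
By continuity, we may assume $\Pi\in\U$. Consider the control problem on $[t,T]$ with terminal state $\xi_a\mathcal E^a_T/\mathcal E^a_t$ and with $G=N_t$. The uncontrolled state at time $s$ is $y_a(s)\mathcal E^a_s/\mathcal E^a_t$. Subtracting \eqref{finite} from twice its cost gives
\[
2\big(J(0)-\inf J\big)=\mu_{aa}(t)/\rho_{aa}(t).
\]
A deterministic control adds $w$ to $Y$ and leaves $Z$ unchanged, so the left side is at least $\beta_t(y_a)$. Since $\rho_{aa}\ge1$, the first claim follows.

If $\beta_t(y)=0$, the part of the braces that is linear in $v$ vanishes. This means that
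\[
B_u^\top(\Phi_u^{-1})^\top\Big(\Phi_t^\top N_ty_t+\int_t^u\Phi_s^\top H_sy_s\,ds\Big)=0\quad\text{for a.e. }u>t.
\]
Averaging over $u\in(t,t+\delta)$ and letting $\delta\to0$ gives $B_t^\top N_ty_t=0$.
\end{proof}

\section{Existence of optimal schedules}

We begin with the case $C_1=\dots=C_d=0$. Then $\Upsilon$ does not depend on $\Pi$. Moreover $y_a=\Phi\xi_a$ and $x_a=\Psi\xi_a$, where $\dot\Psi=(A+\Upsilon H)\Psi$, $\Psi_T=I$. Hence $\lambda_{ab}=\ip{\Lambda\xi_a}{\xi_b}$, with
\begin{equation}\label{Lambda}
\Lambda_t=\Phi_t^\top N_t\Phi_t-\Psi_t^\top\widetilde N_t\Psi_t+\int_t^T(\Phi^\top H\Phi-\Psi^\top H\Psi)\,ds .
\end{equation}
Lemma \ref{positive} with $h_a=0$ shows that $\Lambda_t\ge0$.

Write the chaos expansion \cite{Nualart} as $\zeta=\sum_{k\ge0}I_k(f_k)/k!$. Here $f_k(\mathbf t)\in\R^n\otimes(\R^d)^{\otimes k}$ is invariant under simultaneous permutations of the times and the $\R^d$ slots, and $\E|\zeta|^2=\sum_k\|f_k\|^2/k!$. We identify elements of $\mathcal H$ with their sequences of kernels. Define
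\begin{equation}\label{gain}
\mathcal I(\Pi)=\sum_{k\ge1}\frac1{k!}\int_{[0,T]^k}\big\langle f_k(\mathbf t),(\Lambda_{\max\mathbf t}\otimes\Pi_{t_1}\otimes\dots\otimes\Pi_{t_k})f_k(\mathbf t)\big\rangle\,d\mathbf t .
\end{equation}
For lognormal $\zeta$ we have $f_k=\sum_a\xi_a\otimes h_a^{\otimes k}$. Expanding the exponential $\rho_{ab}$ shows that \eqref{gain} equals the last sum in \eqref{finite}. By continuity in $\zeta$,
\begin{equation}\label{VI}
2V(\Pi,\zeta)+\mathcal I(\Pi)\ \text{ does not depend on }\Pi\in\oU,\text{ for every }\zeta\in\mathcal H.
\end{equation}
So we must maximize $\mathcal I$. In general it is neither convex nor concave, and the next lemma takes the place of convexity.

Let $\mathbb S_0$ be the plane of symmetric $2\times2$ matrices with trace zero. On $(\R^2)^{\otimes q}$, let $\mathsf S_{jk}$ exchange the factors $j$ and $k$.

\begin{lemma}\label{key}
Let $K\subset[0,T]$ be compact and $q\ge1$. Let $\kappa$ be a continuous map from $K^q$ to the positive semidefinite operators on $(\R^2)^{\otimes q}$, such that $\kappa(\mathbf t)\mathsf S_{jk}=\kappa(\mathbf t)$ whenever $t_j=t_k$. For bounded measurable $\alpha:K\to\mathbb S_0$, put
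\[
\mathcal P(\alpha)=\int_{K^q}\tr\big[\kappa(\mathbf t)\,\alpha(t_1)\otimes\dots\otimes\alpha(t_q)\big]d\mathbf t .
\]
If $\mathcal P(\alpha)\le0$ for all $\alpha$, then $\mathcal P\equiv0$.
\end{lemma}
\begin{proof}
For odd $q$, replace $\alpha$ by $-\alpha$. Let $q$ be even and $|K|>0$. Partition $K$ by the dyadic intervals of length $2^{-l}T$, discarding null cells. Let $\mathcal D_l$ be the space of $\mathbb S_0$-valued functions that are constant on the cells, with inner product $\frac12\int_K\tr(\alpha\alpha')dt$. Let $\alpha^l$ be a standard Gaussian vector in $\mathcal D_l$.

The matrices $\sigma=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\sigma'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ form an orthonormal basis of $\mathbb S_0$. Comparing entries gives
\begin{equation}\label{identity}
\sigma\otimes\sigma+\sigma'\otimes\sigma'=\mathsf S-I+\mathsf Q,
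\end{equation}
where $\mathsf S$ is the exchange of factors, $\mathsf Q=\iota\iota^\top\ge0$, and $\iota\in\R^2\otimes\R^2$ has entries $\delta_{ij}$. Hence
\[
\E[\alpha^l(s)\otimes\alpha^l(t)]=\delta_l(s,t)(\mathsf S-I+\mathsf Q),
\]
where $\delta_l(s,\cdot)$ is the uniform probability density on the cell of $s$. By Wick's formula, $\E\mathcal P(\alpha^l)$ is the sum, over the pairings of $\{1,\dots,q\}$, of
\[
\int_{K^q}\tr\Big[\kappa(\mathbf t)\prod_{\{j,k\}}(\mathsf S_{jk}-I+\mathsf Q_{jk})\Big]\prod_{\{j,k\}}\delta_l(t_j,t_k)\,d\mathbf t .
\]
Since $\kappa$ is uniformly continuous, this converges to an integral over $K^{q/2}$ in which paired times are equal. There $\kappa(\mathsf S_{jk}-I)=0$. Operators on disjoint pairs commute, so the integrand is $\tr[\kappa\prod\mathsf Q_{jk}]\ge0$. Thus $\lim_l\E\mathcal P(\alpha^l)\ge0$. Because $\mathcal P\le0$, we conclude that $\E|\mathcal P(\alpha^l)|\to0$.

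Fix $l_0$. For $l\ge l_0$, decompose $\alpha^l=\alpha^{l_0}+\beta^l$ into its independent components in $\mathcal D_{l_0}$ and in the orthogonal complement. The function $\mathcal P_l(\alpha)=\E\mathcal P(\alpha+\beta^l)$ is a polynomial of degree at most $q$ on $\mathcal D_{l_0}$. Its homogeneous part of degree $q$ is $\mathcal P$. Moreover,
\[
\E|\mathcal P_l(\alpha^{l_0})|\le\E|\mathcal P(\alpha^l)|\to0 .
\]
All norms on this finite-dimensional space of polynomials are equivalent, so $\mathcal P=0$ on $\mathcal D_{l_0}$. Finally, $l_0$ is arbitrary and $\mathcal P$ is continuous in $L^1(K)$.
\end{proof}

The symmetry required in Lemma \ref{key} will come from the terminal state.

\noindent\textbf{Assumption A3:} The terminal state $\zeta\in\mathcal H$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $\zeta=f(\int_0^Th\,dW)$ for a Borel function $f$, an integer $l$, and a deterministic $h\in L^2(0,T;\R^{l\times d})$.
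\item[(b)] There is a set $U\subset[0,T]$ of full measure with the following property. For every $q$, we have $\zeta\in\mathbb D^{q,2}$, and the Malliavin derivative $D^q\zeta$ has a symmetric version that is continuous from $U^q$ into $L^2(\Omega)$.
\end{itemize}

\begin{remark}
Condition (a) requires no smoothness of $f$. It covers all square integrable functions of finitely many values and time averages of $W$. Condition (b) covers, for example, $f(W_T,\int_0^Tg(W_s)ds)$ for smooth $f,g$ whose derivatives have polynomial growth. Indeed, $D^q_{\mathbf t}\int_0^Tg(W_s)ds=\int_{\max\mathbf t}^T\nabla^qg(W_s)ds$.
\end{remark}

Let $\Pi\in\oU$, and let $E$ be the set of times at which $\Pi_t$ is not a projection. Since $\tr\Pi_t$ is an integer, at such a time at least two eigenvalues lie in $(0,1)$. Choose two of them, $\nu_1(t)$ and $\nu_2(t)$, with orthonormal eigenvectors $e_1(t),e_2(t)$, all measurable on $E$. Set
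\begin{equation}\label{Delta}
\Delta=\mathbf 1_E\,\min(1-\nu_1,\nu_2)\,(e_1e_1^\top-e_2e_2^\top).
\end{equation}
Then $\Pi+\Delta\in\oU$, and on $E$ it has fewer eigenvalues in $(0,1)$ than $\Pi$ has.

\begin{lemma}\label{purify}
Let A3 hold, and define $\mathcal I$ by \eqref{gain} with any bounded measurable $\Lambda:[0,T]\to\mathbb S_+^n$. If $\Pi$ maximizes $\mathcal I$ on $\oU$, then so does $\Pi+\Delta$.
\end{lemma}
\begin{proof}
\emph{Step 1: continuous kernels.} By Lusin's theorem, $E$ is exhausted up to a null set by increasing compact sets $K$ on which $\nu_i$, $e_i$ and $\Lambda$ are continuous. In case (a) we also take $h$ continuous on $K$, and in case (b) we take $K\subset U$. On each $K$, we have $\epsilon\le\nu_i\le1-\epsilon$ for some $\epsilon>0$.

For $\mathbf t\in K^q$ and $\mathbf i\in\{1,2\}^q$, let $u_{\mathbf i}(\mathbf t)$ be the sequence of kernels
\[
\mathbf s\mapsto f_{q+k}(\mathbf t,\mathbf s)\big[e_{i_1}(t_1),\dots,e_{i_q}(t_q),\Pi_{s_1}^{1/2}\,\cdot\,,\dots,\Pi_{s_k}^{1/2}\,\cdot\,\big],\qquad k\ge0 .
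\]
We claim that $u_{\mathbf i}$ has a continuous version $K^q\to\mathcal H$ which is invariant under simultaneous permutations of $\mathbf t$ and $\mathbf i$.

In case (b) this is immediate. Indeed, $u_{\mathbf i}(\mathbf t)$ is the image of $D^q_{\mathbf t}\zeta[e_{i_1}(t_1),\dots,e_{i_q}(t_q)]$ under the contraction of $\mathcal H$ that applies $\Pi^{1/2}$ in every slot.

In case (a), after a linear change of variables we may assume
\[
\int_0^Thh^\top dt=I,\qquad\int_0^Th\Pi h^\top dt=\operatorname{diag}(\theta_1,\dots,\theta_l),\quad0\le\theta_j\le1 .
\]
Then $f_k(\mathbf t)[z_1,\dots,z_k]=c_k[h_{t_1}z_1,\dots,h_{t_k}z_k]$ for symmetric multilinear maps $c_k$ on $\R^l$. For a multi-index $\mathbf n$, let $c_{\mathbf n}$ be the value of $c_{|\mathbf n|}$ on basis vectors with multiplicities $\mathbf n$. Thus $\sum_{\mathbf n}|c_{\mathbf n}|^2/\mathbf n!=\E|\zeta|^2$.

Let $\mathcal X\subset\R^l$ be spanned by the basis vectors with $\theta_j<1$. If $\theta_j=1$, the $j$th row of $h_t(I-\Pi_t)$ vanishes for a.e.\ $t$. Hence $h_te_i(t)\in\mathcal X$ for a.e.\ $t\in E$, and we choose $K$ so that this holds on all of $K$.

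For $z_1,\dots,z_q\in\mathcal X$, let $\mathsf U(z_1,\dots,z_q)$ have kernels
\[
c_{q+k}[z_1,\dots,z_q,h_{s_1}\Pi_{s_1}^{1/2}\,\cdot\,,\dots,h_{s_k}\Pi_{s_k}^{1/2}\,\cdot\,].
\]
On basis vectors of $\mathcal X$ with multiplicities $\mathbf m$, its squared norm is
\[
\sum_{\mathbf n}\frac{|c_{\mathbf n+\mathbf m}|^2}{(\mathbf n+\mathbf m)!}\cdot\frac{(\mathbf n+\mathbf m)!}{\mathbf n!}\,\theta^{\mathbf n}.
\]
The last two factors have a bounded product, because $\theta_j<1$ whenever $m_j>0$. So $\mathsf U$ is a symmetric multilinear map $\mathcal X^q\to\mathcal H$. The claim follows from $u_{\mathbf i}(\mathbf t)=\mathsf U(h_{t_1}e_{i_1}(t_1),\dots,h_{t_q}e_{i_q}(t_q))$.

Let $\mathsf L_t\ge0$ be the operator on $\mathcal H$ that multiplies the $k$th kernel by $\Lambda_{\max(t,s_1,\dots,s_k)}$. By dominated convergence it is strongly continuous in $t\in K$. The Gram matrices
\[
\kappa_{\mathbf i\mathbf j}(\mathbf t)=\ip{u_{\mathbf i}(\mathbf t)}{\mathsf L_{\max\mathbf t}\,u_{\mathbf j}(\mathbf t)}_{\mathcal H}
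\]
therefore satisfy the hypotheses on $\kappa$ in Lemma \ref{key}. Let $\mathcal P_q$ denote the corresponding form.

\emph{Step 2: all variations vanish.} For bounded $\alpha:K\to\mathbb S_0$, put $\Delta^\alpha=\mathbf 1_K\sum_{i,j}\alpha^{ij}e_ie_j^\top$. This matrix acts only in a plane that is invariant under $\Pi_t$, and there the eigenvalues of $\Pi_t$ lie in $[\epsilon,1-\epsilon]$. So $\Pi+z\Delta^\alpha$ belongs to $\oU$ for small real $z$, and has operator norm at most $1$ for small complex $z$.

For such $z$, the $k$th term of $\mathcal I(\Pi+z\Delta^\alpha)$ is a polynomial in $z$ bounded by $\|\Lambda\|_\infty\|f_k\|^2/k!$. The sum is therefore holomorphic near $0$, and may be differentiated term by term. The symmetry of $f_k$ gives
\[
\mathcal I(\Pi+z\Delta^\alpha)=\mathcal I(\Pi)+\sum_{q\ge1}\frac{z^q}{q!}\,\mathcal P_q(\alpha).
\]
Suppose that $\mathcal P_j\equiv0$ for all $j<q$. Since $\Pi$ is a maximizer, $\mathcal P_q(\alpha)\le0$ for every $\alpha$. Lemma \ref{key} then gives $\mathcal P_q\equiv0$. By induction, every $\mathcal P_q$ vanishes.

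\emph{Step 3: continuation.} For $0\le z<1$, the two modified eigenvalues of $\Pi+z\mathbf 1_K\Delta$ stay away from $0$ and $1$, uniformly on $K$. As in Step 2, the function $z\mapsto\mathcal I(\Pi+z\mathbf 1_K\Delta)$ is analytic near each such $z$. It is constant near $0$, hence on $[0,1)$. By dominated convergence we may let $z\uparrow1$ and then $K\uparrow E$. This gives $\mathcal I(\Pi+\Delta)=\mathcal I(\Pi)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let A1--A3 hold and let $C_1=\dots=C_d=0$. Then Problem OS has a solution, for all dimensions $n,m,d$ and every rank $r$. More precisely, every $\Pi\in\mathcal A(\zeta)$ can be turned into an optimal schedule in $\U$ by changing it only at the times when it is not a projection.
\end{theorem}
\begin{proof}
By Theorem \ref{relax} and \eqref{VI}, $\mathcal A(\zeta)$ is nonempty and consists of the maximizers of $\mathcal I$. Apply Lemma \ref{purify} at most $d-1$ times. The result is a maximizer with no eigenvalue in $(0,1)$, so it belongs to $\U$.
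\end{proof}

\begin{corollary}\label{fixed}
Let $f(W_T)\in\mathcal H$ and $0<\tau\le T$. There is a constant projection $Q$ of rank $r$ such that
\[
\E\big|\E[f(W_T)\,|\,\mathcal G^\Pi_\tau]\big|^2\le\E\big|\E[f(W_T)\,|\,QW_\tau]\big|^2\qquad\text{for all }\Pi\in\U .
\]
\end{corollary}
\begin{proof}
Take $\Lambda=\mathbf 1_{[0,\tau]}I$. The left side is then $|\E f(W_T)|^2+\mathcal I(\Pi)$. The kernels $f_k$ are constant, so $\mathcal I$ depends only on $\int_0^\tau\Pi\,dt$. Hence $\mathcal I$ has a constant maximizer in $\oU$. Apply Lemma \ref{purify} repeatedly, choosing constant eigenvectors in \eqref{Delta}.
\end{proof}

\begin{remark}
For $r=1$ and a scalar $f(W_T)$ in a single chaos, Corollary \ref{fixed} follows from Banach's theorem on symmetric multilinear forms \cite{Banach}. That argument does not extend to sums, since different chaoses favor different directions.
\end{remark}

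When the generator contains $Z$, Assumption A3 is not sufficient, as Section 5 shows. The exceptional terminal states are nevertheless rare in the sense of category.

\begin{theorem}\label{generic}
Let A1--A2 hold, let $r=1$, and suppose that $N_tB_t\ne0$ for a.e.\ $t$. Then $\mathcal A(\zeta)\subset\U$ for all $\zeta$ in a dense $G_\delta$ subset of $\mathcal H$. In particular, Problem OS has a solution for these $\zeta$.
\end{theorem}
\begin{proof}
Put $\jmath(\Pi)=\int_0^T\tr(\Pi-\Pi^2)dt$. This function is weakly upper semicontinuous on $\oU$ and vanishes exactly on $\U$. Let
\[
\mathcal O_\epsilon=\{\zeta:\ \jmath(\Pi)<\epsilon\text{ for all }\Pi\in\mathcal A(\zeta)\}.
\]
The set $\mathcal O_\epsilon$ is open, because $V$ is continuous and $\oU$ is compact. By Baire's theorem, it suffices to show that its closure contains every lognormal state $\zeta=\sum_{a\ge1}\xi_a\mathcal E_T^a$.

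By Fubini's theorem, almost every $\xi\in\R^n$ satisfies $B_t^\top N_t\Phi_t\xi\ne0$ for a.e.\ $t$. Fix an arbitrarily small such $\xi$. Let $\chi$ be a $1$-periodic function that maps Lebesgue measure on $[0,1]$ to the uniform law on the unit ball of $\R^d$. Let $\zeta^k$ be obtained from $\zeta$ by adding a term with $\xi_0=\xi$ and $h_0(t)=\chi(kt)$. Then $\|\zeta^k-\zeta\|\le|\xi|e^{T/2}$. We show that $\zeta^k\in\mathcal O_\epsilon$ for large $k$.

Otherwise, along a subsequence, there are $\Pi^k\in\mathcal A(\zeta^k)$ with $\jmath(\Pi^k)\ge\epsilon$. Collecting the terms of \eqref{M} that contain $h_0$, we can write
\[
\mathcal M^k=M^k+g^kh_0^\top+h_0(g^k)^\top+\mu^kh_0h_0^\top,\qquad\mu^k=\mu_{00}.
\]
The state and adjoint variables, and the integral terms in $\lambda_{ab}$ and $\mu_{ab}$, are bounded and Lipschitz in $t$, uniformly in $k$. The coefficients $M^k,g^k,\mu^k$ are locally Lipschitz functions of these quantities, uniformly in $t$. So, along a further subsequence, $(M^k,g^k,\mu^k)$ converges in $L^\infty$ to some $(M,g,\mu)$.

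Since $\chi(k\,\cdot)\to0$ weakly, $y_0\to\Phi\xi$ uniformly. Lemma \ref{positive} therefore gives $\mu_t\ge\beta_t(\Phi\xi)>0$ for a.e.\ $t$.

Fix such a $t$. For $h\in\R^d$, we have
\[
M+gh^\top+hg^\top+\mu hh^\top=M'+\mu uu^\top,\qquad u=h+g/\mu,\quad M'=M-gg^\top/\mu .
\]
By eigenvalue interlacing, the largest eigenvalue of this matrix is simple unless $u$ is orthogonal to the top eigenspace of $M'$. The exceptional $h$ thus lie in an affine hyperplane.

Under $dt/T$, the law of $(M^k,g^k,\mu^k,\chi(k\,\cdot))$ converges to the product of the law of $(M,g,\mu)$ and the uniform law on the ball. Having a multiple largest eigenvalue is a closed condition, and it has probability zero in the limit. Hence the measure of the set of times at which $\mathcal M^k_t$ has a multiple largest eigenvalue tends to zero. At almost all other times, $\Pi^k_t$ is a projection by Lemma \ref{pmp}. So $\jmath(\Pi^k)\to0$, a contradiction.
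\end{proof}

\section{One-dimensional case}

In this section $n=m=r=1$ and $d=2$. Each of the two examples violates just one hypothesis of Theorem \ref{main}.

\subsection{Special case: $C_1=C_2=0$}

Take $A=H=G=0$ and $B=R=N=1$. Then $\Upsilon_t=T-t$ and $\Lambda_t=1-(1+T-t)^{-1}$.

\begin{theorem}\label{levy}
For these coefficients and $\zeta=\int_0^T(W_1\,dW_2-W_2\,dW_1)$, the only relaxed minimizer is $\Pi\equiv\frac12I$. Hence Problem OS has no solution.
\end{theorem}
\begin{proof}
The only nonzero kernel is $f_2(s,t)=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ for $s<t$. With $S_t=\int_0^t\Pi\,ds$, formula \eqref{gain} reads
\[
\mathcal I(\Pi)=\int_0^T\Lambda_t\big(S^{11}\Pi^{22}+S^{22}\Pi^{11}-2S^{12}\Pi^{12}\big)dt=\int_0^T\frac{\det S_t}{(1+T-t)^2}\,dt .
\]
Since $\tr S_t=t$, we have $\det S_t\le t^2/4$, with equality only for $S_t=\frac t2I$.
\end{proof}

Here every fixed direction is worthless. Rotation at angular speed $\omega$ gives $\det S_t=\frac14(t^2-\omega^{-2}\sin^2\omega t)$, which approaches the bound as $\omega\to\infty$. The kernel $f_2$ is antisymmetric on the diagonal, so the term $\mathsf S-I$ in \eqref{identity} contributes with a negative sign.

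\begin{remark}
Theorem \ref{main} also needs the freedom to rotate. For $\zeta=W_{1T}W_{2T}$, the same computation replaces $\det S_t$ by $S^{11}_tS^{22}_t+(S^{12}_t)^2$. Observing $(W_1+W_2)/\sqrt2$ is optimal. If one may only switch between $W_1$ and $W_2$, then $S^{12}=0$ and no best schedule exists.
\end{remark}

\subsection{Special case: $C_2=0$}

Take
\[
T=3,\quad A=B=R=N=1,\quad C_1=4,\quad C_2=0,\quad G=0,\quad H=\varepsilon\ge0,\quad\zeta=W_{2T}.
\]
Observing $W_2$ reveals the terminal state. Observing $W_1$ lets the controller act through the term $C_1Z_1$.

\begin{theorem}\label{ramsey}
{\rm(i)} Let $\varepsilon=0$. There are $t_1\in(0,1)$ and $t_2\in(2,3)$ such that a schedule is optimal if and only if, almost everywhere, $\Pi^{11}$ equals $0$ on $(0,t_1)$, $1/8$ on $(t_1,t_2)$ and $1$ on $(t_2,3)$.

{\rm(ii)} For all sufficiently small $\varepsilon>0$, Problem OS has no solution.
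\end{theorem}
\begin{proof}
Let $e=(0,1)$. For $\Pi\in\U$, with $\dot\Psi=(1+\varepsilon\Upsilon)\Psi$ and $\Psi_T=1$, the solution of \eqref{bsde} is
\[
\varphi_t=\phi_t+\Phi_t\int_0^te(I-\Pi)\,dW+\Psi_t\int_0^te\Pi\,dW,
\]
where
\[
\dot\phi=(1+\varepsilon\Upsilon)\phi+4\Pi^{12}\Big(\frac{\Psi}{1+\Upsilon}-\Phi\Big),\qquad\phi_T=0 .
\]
Put $p=\Pi^{11}$. With $\Lambda$ as in \eqref{Lambda}, formula \eqref{value} gives
\begin{equation}\label{split}
2V=\text{const}+\varepsilon\int_0^T\phi^2dt-\mathcal J_\varepsilon(p),\qquad\mathcal J_\varepsilon(p)=\int_0^T(1-p)\Lambda\,dt .
\end{equation}
By weak continuity, \eqref{split} holds on $\oU$. The functions $\Upsilon,\Psi,\Lambda$ depend on $\Pi$ only through $p$. For $t<T$ we have $\Upsilon>0$ and $0<\Psi\le\Phi$. So $\phi\equiv0$ if and only if $\Pi^{12}=0$ a.e.

From now on we use the reversed time $s=3-t$. Write $u=\Upsilon$ and $g(u)=u/(1+u)$. Then $\Lambda=e^{-2s}(1-\chi/(1+u))+\psi$, where
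\begin{equation}\label{three}
u'=1-2u-\varepsilon u^2+16p\,g(u),\qquad\chi'=-2\varepsilon u\chi,\qquad\psi'=\varepsilon e^{-2s}(1-\chi),
\end{equation}
and $(u,\chi,\psi)(0)=(0,1,0)$.

(i) Here $\mathcal J_0(p)=\int_0^3e^{-2s}(1-p)g(u)ds$. We construct $p^*$, its trajectory $u^*$, and a solution of
\[
\sigma'=4(1+\sigma)-16g'(u^*)(1+p^*\sigma),\qquad\sigma(3)=-1,
\]
such that $p^*\sigma=\sigma^+$. The costate of $u$ is $e^{-2s}(1+\sigma)/16$.

First take $p^*=1$ until $u^*$ reaches $1$. This happens at a time $s_1<1$, since $u'\ge1+6u$ on this arc. Next take $p^*=1/8$, $u^*=1$ and $\sigma=0$ on $[s_1,s_2]$. On the first arc, $\sigma'=(4-16g'(u^*))(1+\sigma)$ and $16g'(u^*)>4$, so $\sigma>0$ there. Finally take $p^*=0$ after $s_2$. Then $u^*(s_2+\tau)=\frac12(1+e^{-2\tau})$ and
\[
\sigma(s_2+\theta)=-\int_0^\theta e^{4(\theta-\tau)}\big(16g'(u^*(s_2+\tau))-4\big)d\tau .
\]
The bracket is positive for $\tau>0$ and exceeds $1$ for $\tau\ge\frac12$. Since $(e^2-1)/4>1$, the right side reaches $-1$ at some $\theta=t_1<1$. Put $s_2=3-t_1$ and $t_2=3-s_1$.

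For any $p$ with trajectory $u$, integration by parts gives
\begin{align*}
\mathcal J_0(p)-\mathcal J_0(p^*)=\int_0^3e^{-2s}\Big\{&(p\sigma-\sigma^+)g(u)\\
&+(1+\sigma^+)\big[g(u)-g(u^*)-g'(u^*)(u-u^*)\big]\Big\}ds .
\end{align*}
Both terms are nonpositive, and $g$ is strictly concave. So $p^*$ is the unique maximizer, which proves (i).

(ii) For $\varepsilon>0$, \eqref{split} shows that the relaxed minimizers are the matrices $\operatorname{diag}(p,1-p)$ for which $p$ maximizes $\mathcal J_\varepsilon$. Such a matrix lies in $\U$ only if $p\in\{0,1\}$ a.e. Suppose that there are $\{0,1\}$-valued maximizers $p_k$ for a sequence $\varepsilon_k\downarrow0$. By continuity and the uniqueness in (i), $p_k\to p^*$ weakly. The states \eqref{three} and their costates then converge uniformly.

Let $\varsigma_k$ be the switching function, that is, the coefficient of $p$ in the Hamiltonian of this deterministic problem. By Pontryagin's principle, $p_k=1$ where $\varsigma_k>0$ and $p_k=0$ where $\varsigma_k<0$. The problem is smooth and affine in the scalar control $p$. Hence $\varsigma_k'$ is a smooth function of time, state, costate and $\varepsilon_k$, and $\varsigma_k''=a_k+b_kp_k$ a.e., where $a_k$ and $b_k$ converge uniformly.

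To find the limits, put $\varepsilon=0$. Then $\varsigma=e^{-2s}g(u)\sigma$, and
\[
\varsigma'=e^{-2s}\big[\sigma\,(2g+(1-2u)g')+g\,(4-16g')\big].
\]
At $u=1$, $\sigma=0$, one more differentiation gives $\varsigma''=2e^{-2s}(8p-1)$. The limit extremal has $u=1$ and $\sigma=0$ on $[1,2]$. So for large $k$, almost everywhere on $[1,2]$, we have $\varsigma_k''>0$ where $p_k=1$ and $\varsigma_k''<0$ where $p_k=0$.

Thus, on $[1,2]$, $\varsigma_k$ is strictly convex where it is positive and strictly concave where it is negative. It must therefore vanish identically between any two of its zeros, which is impossible because $\varsigma_k''\ne0$ a.e. So $p_k$ switches at most once on $[1,2]$. Such functions cannot converge weakly to $1/8$.
\end{proof}

In case (i), the optimal controller first watches $W_2$, then an oblique combination, and finally $W_1$, which is independent of the terminal state. In case (ii), any oblique observation shifts the mean of the state, and the running cost penalizes this shift. It can be avoided only in the limit of infinitely fast switching.

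\section{Conclusion}

We have made the observed noise a decision variable in the backward LQ problem with partial information. A relaxed optimum always exists. An ordinary optimal schedule exists when the generator does not contain $Z$ and the terminal state satisfies A3. It also exists for generic terminal states when one direction is observed and $NB\ne0$ almost everywhere. The two examples show how a L\'evy area in the terminal state, or a $Z$ term in the generator, can force infinitely fast switching.

Our results do not cover unequal weights on the components of $Z$, or schedules that react to past observations. We also do not know whether Theorem \ref{main} extends to nonsmooth path functionals such as the running maximum.

\end{document}
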